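# Shuffle once: mean-field theory at all times for arbitrary recurrent layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field analyses of recurrent networks often treat the random connections as if they were redrawn at every step, although a real network draws them once. We prove that this approximation is valid at all times whenever the state carries some noise and the connections include one fixed random permutation of the neurons. The rest of the layer may be any bounded Lipschitz map, whether structured, sparse, deterministic or strongly expanding. After a burn-in that does not depend on the width, any prescribed Lipschitz statistic of the state is close to its value under a fresh shuffle, uniformly over time, inputs and initial states. As an application, we show that noisy reservoirs built from shuffled Hadamard transforms converge to the Gaussian recurrent kernel uniformly in sequence length, at every gain. The proof follows the network with a deterministic orbit of product measures, shows that this orbit is recurrent, and closes it into a loop that can be counted.

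## 1 Introduction

Much of the theory of wide recurrent networks rests on one simplification: the signals arriving at a neuron are treated as independent draws from the current population. This assumption appears in Amari's statistical neurodynamics [1], in the annealed approximation of Derrida and Pomeau [2], and in the recurrent kernels of reservoir computing [3, 4]. It reduces the network to a recursion for the law of a single neuron.

The assumption is easy to justify when the connections are redrawn at each step. In a network with tied weights, however, the state depends on the same connections that act on it next, and this dependence has unlimited time to build up. Fast reservoirs add a second difficulty, because sparse matrices and structured transforms contain little randomness. Dong et al. [4] proved convergence to the recurrent kernel for redrawn weights. They observed the same limit numerically for tied and structured weights, including at large gain, and noted that no proof was available in the structured case. Stronger convergence theorems were requested again in [5].

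This work identifies a small amount of randomness that suffices for all time: a single permutation of the neurons, together with state noise of any fixed positive size. Our main theorem applies to every bounded Lipschitz layer and needs no contraction, symmetry or Gaussian limit. We deduce that the empirical law of the tied network is a pseudo-orbit of the annealed recursion. We then apply this to structured, orthogonal and non-Gaussian reservoirs, and to reservoirs of bounded degree.

**Related work.** Mean-field limits with tied weights are known on fixed time horizons [6, 7]. Arnese and Hu [8] give quantitative and universal versions for asymmetric Langevin dynamics, and Touboul [9] discusses universality for random neural networks. Universality for structured matrices is known for a fixed number of approximate message passing iterations [10, 11]. For bounded degree, the classical justification of the annealed approximation requires the ancestors of a neuron to form a tree, which lasts for $O(\log n)$ steps [12]. We know of no earlier all-time result for structured or general layers.

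Our proof uses several earlier ideas. The profile dynamics generalizes the site-wise mean-field equations of Mézard and Sakellariou [13]. Counting cycles by averaging over the connections is familiar from the physics of asymmetric networks [14]. We also use the tensorization of maximal correlation [15] and the Ramsey extraction of Brunel and Sucheston [16].

## 2 Background: shuffled recurrent networks

An *array* $A=(A_1,\dots,A_n)$ has one row per neuron, and $\operatorname{emp}(A)$ denotes the empirical law of its rows. Arrays carry the metric
$$d(A,A')^2=\frac1n\sum_i d(A_i,A_i')^2,$$
which we write as $\|A-A'\|^2$ for Euclidean rows. Arrays placed side by side form one array, with the $\ell^2$ product metric on rows. A *test* is a 1-Lipschitz real function of an array. We write $W_2$ for the quadratic Wasserstein distance.

Fix $M\in\mathbb N$, $\Lambda\ge1$, $\sigma>0$ and a compact metric space $\mathcal A$ of inputs. Let $\mathbb B=[-1,1]^M$, and let $\mathcal P$ be the compact space of laws on $\mathbb B$ with metric $W_2$. The symbol $\gamma$ denotes the law $\mathcal N(0,\sigma^2I)$, or its density, in any dimension.

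A *layer* is any map $\Phi:(\mathbb R^M)^n\times\mathcal A\to\mathbb B^n$ such that
$$\|\Phi(X,a)-\Phi(X',a')\|\le\Lambda\big(\|X-X'\|+d(a,a')\big).$$
Let $\Pi$ be a uniform permutation of the rows, drawn once. The network is
$$Y^{t+1}=\Pi\,\Phi(X^t,a_t),\qquad X^{t+1}=Y^{t+1}+\sigma G^{t+1},\tag{1}$$
where the $G^t$ have independent standard normal entries. The *zero start* is $Y^0=0$, $X^0=\sigma G^0$.

**Reservoirs.** The standard example is $\Phi(X,a)=\phi(WX+Va)$, where $\phi:\mathbb R\to[-1,1]$ is a Lipschitz activation, $V\in\mathbb R^{n\times m}$ and $a\in\mathbb R^{m\times M}$. The $M$ columns of $X$ are runs of the same reservoir on different inputs. If the rows of $(W,V)$ are exchangeable, then $(\Pi W,\Pi V)$ has the same law as $(W,V)$. Such reservoirs are therefore instances of (1) even when no permutation is implemented.

**The annealed recursion.** For $\nu\in\mathcal P$, let $X^*$ have independent rows with law $\nu*\gamma$, and define
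$$\mathcal T(\nu,a)=\mathbb E\operatorname{emp}\big(\Phi(X^*,a)\big).$$
This map describes one step of a wide network in which $\Pi$ is redrawn each time. Our question is whether it also describes (1).

## 3 Weight tying and step-wise error analysis

A comparison of the tied and annealed networks that loses $\delta$ per step gives an error bound of $\delta\sum_{s<t}\Lambda^s$. When $\Lambda>1$, this is vacuous after $O(\log n)$ steps even if $\delta$ is of order $n^{-1/2}$. An all-time argument must also rule out exceptional states, adapted to $\Pi$, that the network might eventually find and then occupy for a long time.

Two examples show that such states exist if either source of randomness is removed. Take $M=1$ and $n$ even, and let $z$ equal $1$ on the first half of the neurons and $-1$ on the second. The test $\psi(X)=n^{-1}\sum_i z_iX_i$ has mean zero under a fresh shuffle.

- **No noise.** Let $\sigma=0$ and let $\Phi$ clip each coordinate to $[-1,1]$. The start $X^0=\Pi^{-t}z$ gives $\psi(X^t)=1$ at any chosen time $t$.
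- **No shuffle.** Let $\Pi$ be the identity, and let $\Phi(X)_i$ be twice the average over the half containing $i$, clipped to $[-1,1]$. Starting from $z$, with high probability $Y^t=z$ for exponentially many steps.

## 4 All-time analysis via profile orbits

### 4.1 Shuffle invariance

For a test $\psi$, define $\bar\psi(A)=\mathbb E_\tau\psi(\tau A)$, where $\tau$ is a fresh uniform permutation. This value depends on $A$ only through $\operatorname{emp}(A)$.

**Theorem 4.1.** *For every $k\ge1$ and $\epsilon>0$ there are $T,n_0$ and $c>0$, depending only on $k,\epsilon,M,\Lambda,\sigma,\mathcal A$, with the following property. Let $n\ge n_0$, and fix a layer $\Phi$ and a test $\psi$. With probability at least $1-e^{-cn}$ over $\Pi$,*
$$\sup_{X^0,\ (a_s),\ t\ge T}\ \mathbb P\Big(\big|(\psi-\bar\psi)(X^{t+1},\dots,X^{t+k})\big|>\epsilon\ \Big|\ \Pi\Big)\le e^{-cn}.$$
*For the zero start, the same bound holds for all $t\ge0$.*

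The initial state and the inputs may be chosen after seeing $\Pi$. The bound therefore also applies to any stationary distribution of the network. Taking tests that apply the layer itself gives the annealed approximation.

**Corollary 4.2.** *Let $\nu_t=\operatorname{emp}(Y^t)$. With the quantifiers of Theorem 4.1,*
$$\sup_{X^0,\ (a_s),\ t\ge T}\ \mathbb P\Big(W_2\big(\nu_{t+1},\mathcal T(\nu_t,a_t)\big)>\epsilon\ \Big|\ \Pi\Big)\le e^{-cn}.$$
*For the zero start, the same bound holds for all $t\ge0$.*

The annealed recursion may have several attractors or be chaotic itself. When it forgets its initial condition, as in Section 5, this one-step statement yields uniform tracking.

### 4.2 Profile orbits

The proof has three stages. From now on, expectations are conditional on $\Pi$ unless stated otherwise. An event holds *with overwhelming probability* (w.o.p.) if its probability over $\Pi$ is at least $1-e^{-cn}$ for $n\ge n_0$. Here $c$ and $n_0$ may depend on previously fixed parameters, but not on the particular layer, inputs or tests.

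**Shadowing.** We first replace the random trajectory by a deterministic orbit.

**Definition 4.3.** A *profile* is an array $P\in\mathcal P^n$. Let $F_a(P)_i$ be the law of $\Phi(X,a)_i$ when $X$ has independent rows $X_j\sim P_j*\gamma$. A *profile orbit* is a sequence satisfying
$$P^{t+1}=\Pi F_{a_t}(P^t).$$
The network is *started from $P^0$* if the rows $Y_i^0\sim P_i^0$ are independent and $X^0=Y^0+\sigma G^0$.

Coupling the rows shows that $F$ is $\Lambda$-Lipschitz in $(P,a)$. Given a profile orbit, let $\tilde X$ have entries $\tilde X_i^t\sim P_i^t*\gamma$ that are independent over both $i$ and $t$.

**Proposition 4.4.** *Fix $T,b,\epsilon$, an input sequence, and a family $\mathcal F$ of at most $e^{bn}$ tests. W.o.p., for every $P^0$ and every $\psi\in\mathcal F$, the network started from $P^0$ satisfies*
$$\big|\mathbb E\psi(X^0,\dots,X^T)-\mathbb E\psi(\tilde X^0,\dots,\tilde X^T)\big|\le\epsilon.$$

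The profiles themselves may still be arranged in an exceptional way. The remaining two stages exclude this.

**Recurrence.** For a law $\theta$ on $\mathcal P$, draw $p\sim\theta$ and then $y\sim p$. Let $\mathcal S_r$ be the set of $\theta$ such that
$$\operatorname{Var}\Big(\int h\,dp\Big)\le r\operatorname{Var}h(y)\qquad\text{for all continuous }h:\mathbb B\to\mathbb R.$$
These sets are closed. The set $\mathcal S_1$ contains every $\theta$, and $\mathcal S_0$ consists of the point masses. Put
$$\kappa=1-\int\min_{y\in\mathbb B}\gamma(x-y)\,dx<1.$$

**Lemma 4.5.** *If a random profile $P$ has independent rows with laws in $\mathcal S_r$, then every row of $F_a(P)$ has its law in $\mathcal S_{\kappa r}$.*

This contraction does not involve $\Lambda$. It implies that a profile orbit visits only a bounded number of regions, however unstable the layer is.

**Proposition 4.6.** *For every $\delta>0$ there is $N_\delta$ such that, for every $T$ and every input sequence, w.o.p. no profile orbit $P^0,\dots,P^T$ contains $N_\delta$ profiles at pairwise distance at least $\delta$.*

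**Closing.** By Proposition 4.6, the orbit returns many times near some early profile. By Proposition 4.4, we can restart the network from that profile without changing its later statistics. Each neuron's initial law can then be estimated from its own values at the return times. Substituting this estimate closes the trajectory into a loop whose density no longer refers to the initial profile. After averaging over $\Pi$, the loop density is dominated by densities with i.i.d. rows, for which $\psi-\bar\psi$ concentrates at zero. Appendix A gives the proofs.

## 5 Structured and sparse reservoirs

**Flat weights.** Call a sequence of random weights $(W,V)$ *flat* if the following conditions hold.

1. The rows of $(W,V)$ are exchangeable, and $\|W\|_{\rm op}+\|V\|$ is bounded by a constant with probability tending to one.
2. In probability, $\frac1n\sum_i\big(|\sum_jW_{ij}^2-1|+\max_j|W_{ij}|\big)\to0$.
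3. In probability, $\operatorname{emp}(W\mathbf 1,V)\to\mathcal N(0,I_{1+m})$ weakly.

Define the recurrent kernel by $K_0=0$ and
$$K_{t+1}=\mathbb E\,\phi(\xi)\phi(\xi)^\top,\qquad \xi\sim\mathcal N\big(0,\ K_t+\sigma^2I+a_t^\top a_t\big).\tag{2}$$

**Corollary 5.1.** *Let $\phi:\mathbb R\to[-1,1]$ be odd, Lipschitz, nondecreasing, and concave on $[0,\infty)$. Consider the reservoir $Y^{t+1}=\phi(WX^t+Va_t)$, $X^t=Y^t+\sigma G^t$, with flat weights, inputs in a fixed compact set, and the zero start. For every $\epsilon>0$ there is $c>0$ such that, with probability tending to one over the weights,*
$$\sup_{(a_s),\ t\ge0}\ \mathbb P\Big(\big|n^{-1}(Y^t)^\top Y^t-K_t\big|>\epsilon\ \Big|\ W,V\Big)\le e^{-cn}.$$
*After a burn-in independent of $n$, the same bound holds uniformly over all initial states.*

This covers $\phi(x)=\tanh(gx)$ for every gain $g>0$. For examples of flat weights, let $V$ have i.i.d. standard normal entries, independent of $W$.

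- **Structured transforms.** Take $W=\Pi HD$, where $H$ is any orthogonal matrix whose largest entry tends to zero and $D$ is a diagonal of independent signs. Condition 3 follows from the central limit theorem and Lemma A.1. For a Hadamard matrix, each step costs $O(n\log n)$ operations.
- **The transform of [4].** The matrix $HD_1HD_2HD_3$ with Hadamard $H$ qualifies once its rows are permuted. Indeed, $HD_1HD_2H$ is orthogonal and has uniformly small entries by Hoeffding's inequality.
- **Dense ensembles.** Haar orthogonal matrices are flat. So are matrices with i.i.d. entries $n^{-1/2}w_{ij}$, where $w_{ij}$ has a fixed law with mean zero, variance one and finite fourth moment [17].

**Bounded degree.** Let the support of $W$ be uniform among the zero-one matrices with exactly $\Delta$ ones in each row and column. Give the edges i.i.d. bounded weights, and let $V$ have independent, identically distributed bounded rows. The rows of $(W,V)$ are exchangeable and $\|W\|_{\rm op}$ is bounded. By the law of large numbers, $\mathcal T(\nu,a)$ converges uniformly to the law of
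$$\phi\Big(\sum_{j=1}^{\Delta}w_jx_j+va\Big),\qquad x_j\overset{\rm iid}\sim\nu*\gamma,$$
where $w_j$ and $v$ are independent copies of an edge weight and a row of $V$. Corollary 4.2 shows that this non-Gaussian recursion remains accurate at each step, long after the ancestors of a neuron have ceased to form a tree.

## 6 Conclusion

One fixed shuffle and a positive amount of state noise make the annealed approximation valid at all times for every bounded Lipschitz layer. The result has several limitations. The burn-in comes from a compactness argument, so we have no explicit bound on it. All state coordinates must pass through the shuffle, which excludes leak terms and gated memory cells. Finally, our theorem for structured reservoirs adds noise and a row permutation to the architecture of [4]. Whether either can be removed for typical initial states remains open.

## A Proofs

### A.1 Concentration and compactness

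**Lemma A.1.** *Let $z_1,\dots,z_n,g_1,\dots,g_n$ be independent, with $z_i$ in a compact metric space of diameter at most $D$ and $g_i$ standard Gaussian vectors. For every $\epsilon>0$ there is $c=c(\epsilon,D)>0$ such that, for $n\ge n_0(\epsilon,D)$, every test of $(z,g)$ satisfies $\mathbb P(|\psi-\mathbb E\psi|\ge\epsilon)\le e^{-cn}$.*

*Proof.* Given $z$, Gaussian concentration controls $\psi-\mathbb E_g\psi$. The function $z\mapsto\mathbb E_g\psi$ changes by at most $D\sqrt u$ when $un$ rows change. Under a product measure, the Hamming distance to a set of probability at least $1/2$ exceeds $un$ with probability at most $2e^{-u^2n}$ [18]. Hence this function concentrates exponentially about its median. Its range has length at most $D$, so its mean and median differ by $o(1)$. ∎

For fixed $T$, the path $(X^t,Y^t)_{t\le T}$ is a Lipschitz function of $(Y^0,G)$, with a constant independent of $n$ and $\Pi$. So Lemma A.1 applies to tests of the path. An average of such a test over $R$ independent runs is a function of $nR$ independent rows with the same Lipschitz constant. Its deviations therefore have probability at most $e^{-cRn}$, with $c$ independent of $R$.

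All row laws below have bounded fourth moments, and so lie in a $W_2$-compact set. We use four elementary facts.

**(F1) Row tests.** Given $\epsilon$, compactness provides $\beta_0>0$ and a finite set $\mathcal H=-\mathcal H$ of 1-Lipschitz functions such that $W_2(\pi,\pi')\ge\epsilon/2$ implies $\max_{h\in\mathcal H}\int h\,d(\pi-\pi')\ge\beta_0$. Call the $|\mathcal H|^n$ functions $n^{-1}\sum_ih_i(A_i)$, with $h_i\in\mathcal H$, the *row tests*. Choosing the best $h_i$ in each row and applying Markov's inequality gives a tolerance $\beta>0$ with the following property. If the expectations of all row tests for two random arrays agree within $\beta$, then their row laws agree within $\epsilon$ in root-mean-square (rms) $W_2$ distance.

**(F2) Empirical laws.** For independent rows, the mean square $W_2$ distance between the empirical law and the average row law tends to zero uniformly. We write $w_N\to0$ for the largest rms distance when $N$ points are drawn from $p*\gamma$, over $p\in\mathcal P$. Also, the $W_2$ distance between the empirical laws of two arrays is attained by matching their rows.

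**(F3) Density ratios.** For every $\eta>0$ there is $C_\eta$ such that
$$\log\frac{(p*\gamma)(x)}{(q*\gamma)(x)}\le\eta(1+|x|^2)+C_\eta W_2(p,q)^2\qquad(p,q\in\mathcal P).$$
Indeed, the left side is at most $C(1+|x|)$, which settles the claim outside a large ball. On that ball it is uniformly continuous in $(x,p,q)$ and vanishes when $p=q$.

**(F4) Estimation.** For $x=(x_1,\dots,x_N)$, let $\hat p(x)$ be a measurable minimizer of $q\mapsto W_2(\operatorname{emp}(x),q*\gamma)$ over $\mathcal P$. The map $q\mapsto q*\gamma$ is a continuous injection of a compact space, so its inverse is uniformly continuous. By the triangle inequality, for every $\eta>0$ there is $C'_\eta$, independent of $N$, such that
$$W_2(\hat p(x),p)^2\le\eta+C'_\eta\,W_2(\operatorname{emp}(x),p*\gamma)^2\qquad(p\in\mathcal P).$$

### A.2 Transfer to independent rows

Fix the inputs. Run $R$ independent copies of the network for $T$ steps from $P^0$, all with the same $\Pi$. Collect the initial states in an array $X^0$ and the later states in an array $X^+$, and put $X=(X^0,X^+)$. Write $\Phi(X)$ for the array of all $RT$ layer outputs, so that $Y=\Pi\Phi(X)$ and $X^+=Y+\sigma G$.

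A *predictor* is a positive Borel conditional density $\rho(x^0\mid x^+)$ for a single row. Define
$$\operatorname{cost}=\frac1n\sum_i\log\frac{(P_i^0*\gamma)^{\otimes R}(X_i^0)}{\rho(X_i^0\mid X_i^+)}.$$
For a law $\nu$ on $\mathbb B^{RT}$, let $\lambda_\nu$ be the row law with density $\rho(x^0\mid x^+)\,(\nu*\gamma)(x^+)$.

**Lemma A.2.** *For all $R,T$ and $\eta>0$ there is $\delta>0$ with the following property. Fix a predictor, a number $b\ge0$, a set $\mathcal V$ of laws on $\mathbb B^{RT}$, and a Borel set $\mathcal E$, none depending on $\Pi$. Suppose that*
$$\lambda_\nu^{\otimes n}(\mathcal E)\le e^{-(b+\eta)n}\qquad\text{for all }\nu\in\mathcal V.$$
*Then w.o.p., for every $P^0$,*
$$\mathbb P\big(X\in\mathcal E,\ \operatorname{cost}\le b,\ W_2(\operatorname{emp}(Y),\mathcal V)<\delta\big)\le1/4.$$

When $\mathcal V$ contains all laws, the last condition is vacuous.

*Proof.* Put $B=2\sigma\sqrt{MRT}$, so that $\|X^+-Y\|\le B$ with probability $1-o(1)$. Choose $\delta$ with $(6B\delta+9\delta^2)/(2\sigma^2)\le\eta/3$. Take a $\delta$-net of $\mathcal V$ whose size is bounded independently of $n$. For $\nu$ in the net, define
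$$Z_\nu(\Pi)=\int_{\mathcal E}\mathbf 1\big\{W_2(\operatorname{emp}\Phi(X),\nu)\le2\delta,\ \|X^+-\Pi\Phi(X)\|\le B\big\}\prod_i\rho(X_i^0\mid X_i^+)\,\gamma\big(X_i^+-(\Pi\Phi(X))_i\big)\,dX.$$
The true density of $X$ is the same product with $(P_i^0*\gamma)^{\otimes R}$ in place of $\rho$. So the probability in the lemma is at most $o(1)+e^{bn}\sum_\nu Z_\nu(\Pi)$, and this bound does not involve $P^0$.

Fix $X$ with $W_2(\operatorname{emp}\Phi(X),\nu)\le2\delta$. Let $C$ be any array with $W_2(\operatorname{emp}(C),\nu)\le\delta$, reordered so that $\|C-\Phi(X)\|\le3\delta$. Expanding the Gaussian exponent gives
$$\mathbb E_\Pi\Big[\mathbf 1\{\|X^+-\Pi\Phi(X)\|\le B\}\prod_i\gamma\big(X_i^+-(\Pi\Phi(X))_i\big)\Big]\le e^{\eta n/3}\,\mathbb E_\Pi\prod_i\gamma\big(X_i^+-(\Pi C)_i\big).$$
The right side does not depend on the order of the rows of $C$. By (F2), an array $C\sim\nu^{\otimes n}$ meets the condition on $C$ with probability at least $1/2$. Averaging over $C$ therefore bounds the left side by $2e^{\eta n/3}\prod_i(\nu*\gamma)(X_i^+)$.

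Integrating over $\mathcal E$ gives $e^{bn}\mathbb E_\Pi Z_\nu\le2e^{-2\eta n/3}$. Markov's inequality and a union bound over the net finish the proof. ∎

### A.3 Shadowing by profile orbits

*Proof of Proposition 4.4.* We use induction on $T$. For $T=0$ the two laws coincide.

Let $T\ge1$. Add to $\mathcal F$ the row tests from (F1) for accuracy $\epsilon/3$, with tolerance $\beta\le\epsilon/3$, and increase $b$ accordingly. A *product law* will mean a law $Q$ under which all entries $X_i^t$ are independent, with laws $q_i^t*\gamma$ for some $q_i^t\in\mathcal P$.

Consider $R$ runs $X^{(1)},\dots,X^{(R)}$. Let $\mathcal E$ be the event that no product law $Q$ satisfies
$$\Big|\frac1R\sum_r\psi(X^{(r)})-\mathbb E_Q\psi\Big|\le\beta/2\qquad\text{for all }\psi\in\mathcal F.$$
By Lemma A.1, there is $c_1>0$ independent of $R$ such that $Q^{\otimes R}(\mathcal E)\le e^{(b-c_1R)n}$ for every product law $Q$.

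Let $\mathcal N$ be a finite net of $\mathcal P$, and take the predictor
$$\rho(x^0\mid x^+)=|\mathcal N|^{-1}\sum_{q\in\mathcal N}(q*\gamma)^{\otimes R}(x^0).$$
By (F3), we can choose $\mathcal N$ independently of $R$ so that
$$\operatorname{cost}\le\log|\mathcal N|+c_1R/2$$
with probability $1-o(1)$, for every $P^0$.

Now fix $R$ with $c_1R/2\ge b+\log|\mathcal N|+1$. Also take $R$ large enough that, for the actual network, all the averages $R^{-1}\sum_r\psi(X^{(r)})$ are within $\beta/2$ of their means with probability $1-o(1)$.

Let $\mathcal V$ consist of the mixtures of laws $(q^1\otimes\dots\otimes q^T)^{\otimes R}$ with $q^t\in\mathcal P$. For $\nu\in\mathcal V$, the law $\lambda_\nu^{\otimes n}$ is a mixture of laws $Q^{\otimes R}$ with $Q$ a product law. So Lemma A.2 applies with the cost bound above and $\eta=1$. Let $\delta$ be the constant it provides.

Apply the induction hypothesis to the row tests of the output array $(\Phi(X^t,a_t))_{t<T}$, divided by $\Lambda$. For any fixed $\delta'>0$, it gives w.o.p., for every $P^0$,
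$$\frac1n\sum_iW_2\big(\operatorname{law}(Y_i^1,\dots,Y_i^T),\ P_i^1\otimes\dots\otimes P_i^T\big)^2\le\delta'^2.\tag{3}$$
Take $\delta'\le\min\{\epsilon/3,\ \delta/(2\sqrt R)\}$. For the $R$ runs together, $\mathbb E\operatorname{emp}(Y)$ is then within $\delta/2$ of $\mathcal V$. Moreover, $\operatorname{emp}(Y)$ concentrates about its mean, by Lemma A.1 applied to finitely many functions as in (F1). Hence $W_2(\operatorname{emp}(Y),\mathcal V)<\delta$ with probability $1-o(1)$.

Lemma A.2 now gives $\mathbb P(\mathcal E)\le1/4+o(1)$. So there is an outcome outside $\mathcal E$ at which all the averages are within $\beta/2$ of their means. Its product law $Q$ satisfies
$$|\mathbb E\psi(X^{(1)})-\mathbb E_Q\psi|\le\beta\qquad\text{for all }\psi\in\mathcal F.$$

By (F1), the row laws of $Q$ and $X^{(1)}$ agree within $\epsilon/3$ in rms. The law of $X_i^t$ is exactly $\operatorname{law}(Y_i^t)*\gamma$. Together with (3), this gives
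$$\Big(\frac1n\sum_{i,t}W_2(q_i^t*\gamma,\ P_i^t*\gamma)^2\Big)^{1/2}\le2\epsilon/3.$$
Both $Q$ and the law of $\tilde X$ have independent entries. Coupling them entry by entry yields $|\mathbb E_Q\psi-\mathbb E\psi(\tilde X)|\le2\epsilon/3$, which completes the induction. ∎

### A.4 Recurrence of profile orbits

*Proof of Lemma 4.5.* Let $p\sim\theta\in\mathcal S_r$, $y\sim p$ and $x=y+\sigma g$. By the definition of $\kappa$, we can generate $x$ so that, on an independent event of probability $1-\kappa$, it is drawn from a law that does not depend on $y$.

For square-integrable $h$, let $h_1(y)$ be the mean of $h(x)$ given $y$ and the complementary event. Then
$$\operatorname{Var}\mathbb E[h(x)\mid y]=\kappa^2\operatorname{Var}h_1(y)\le\kappa\operatorname{Var}h(x).$$
The inequality defining $\mathcal S_r$ extends to $L^2$ by density. Hence $\operatorname{Var}\mathbb E[h(x)\mid p]\le\kappa r\operatorname{Var}h(x)$.

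Now draw $X$ from $P$ as in Definition 4.3. The pairs $(P_j,X_j)$ are independent. Conditional expectation given $P$ is thus a tensor product of operators, each of which preserves means, fixes constants, and has norm at most $\sqrt{\kappa r}$ on centered functions. As in [15], it follows that
$$\operatorname{Var}\mathbb E[H(X)\mid P]\le\kappa r\operatorname{Var}H(X)$$
for every square-integrable $H$. Take $H(X)=h(\Phi(X,a)_i)$, for which $\mathbb E[H\mid P]=\int h\,dF_a(P)_i$. ∎

To apply this to the tied network, we introduce some terminology. A *pattern* of size $N$ is an open set of pairs consisting of a law on $(\mathcal P^2)^N$ and a point of $\mathcal A^N$. A sequence of profiles and inputs *exhibits* the pattern if, for some times $t_1,\dots,t_N$, the pattern contains
$$\Big(\operatorname{emp}\big((P^{t_j},P^{t_j+1})_{j\le N}\big),\ (a_{t_j})_{j\le N}\Big).$$
A pattern is *forbidden* if, for every $T$, layer and input sequence, w.o.p. no profile orbit $P^0,\dots,P^T$ exhibits it.

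We use the theorem of de Finetti and Ryll-Nardzewski [19, Theorem 1.1]. It states that an infinite random sequence in a compact metric space, whose law is unchanged by passing to subsequences, is conditionally i.i.d. given a random *directing measure*.

**Lemma A.3.** *Let $(p_j,q_j)_{j\ge1}$ be exchangeable in $\mathcal P^2$, and let $a\in\mathcal A$. Suppose that the directing measure of $(p_j)$ lies in $\mathcal S_r$ almost surely, while that of $(q_j)$ lies outside $\mathcal S_{\kappa r}$ with positive probability. Then the law of some finite initial segment, paired with $(a,\dots,a)$, belongs to a forbidden pattern.*

*Proof.* The functions $\theta\mapsto\int\chi\,d\theta^{\otimes\ell}$, with $\ell\ge1$ and $\chi$ Lipschitz, form a unital algebra that separates points. By Stone–Weierstrass, they uniformly approximate the distance to $\mathcal S_{\kappa r}$. After subtracting a constant and rescaling, we obtain $\ell$, $\epsilon>0$ and a $\Lambda^{-1}$-Lipschitz function $\chi$ such that
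$$\int\chi\,d\theta^{\otimes\ell}\le0\quad\text{for }\theta\in\mathcal S_{\kappa r},\qquad\mathbb E\chi(q_1,\dots,q_\ell)=6\epsilon.$$

For an array $A$ consisting of $N$ groups of $\ell$ profiles $A^{s,1},\dots,A^{s,\ell}$, define
$$U(A)=\frac1{nN}\sum_{s=1}^N\sum_{i=1}^n\chi\big(F_a(A^{s,1})_i,\dots,F_a(A^{s,\ell})_i\big).$$
This function is $N^{-1/2}$-Lipschitz in $A$. Equivalently, it is a test of $nN$ rows in $\mathcal P^\ell$.

Let $\mu$ be the law of $(p_1,\dots,p_{N\ell})$, and let $A^*$ have $n$ independent rows with law $\mu$. Condition on the directing measures of these rows. All entries of $A^*$ then become independent, with laws in $\mathcal S_r$ that depend only on the row. By Lemma 4.5, the conditional mean of $U(A^*)$ is nonpositive. Lemma A.1 gives
$$\mathbb P(U(A^*)\ge\epsilon)\le e^{-c_2Nn},\tag{4}$$
with $c_2$ independent of $N$.

Next take $R$ runs of the network, and estimate each profile by $\hat P_i^t=\hat p(X_i^{t,(1)},\dots,X_i^{t,(R)})$. By Proposition 4.4 and (F1), w.o.p. the laws of $X_i^t$ are as close to $P_i^t*\gamma$ in rms as we wish. By (F2) and (F4), we can therefore choose $R$, independently of $N$ and $T$, such that w.o.p.
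$$\mathbb E\,d(\hat P^t,P^t)^2\le\epsilon^2/(4\ell)\qquad\text{for all }P^0\text{ and }t\le T.\tag{5}$$
Use the predictor $\rho=\gamma^{\otimes R}$. By (F3), its cost is at most some $b=b(R)$ with probability $1-o(1)$. Fix $N$ with $c_2N\ge b+2$.

Choose a neighbourhood of the law of the first $N\ell$ pairs and of $(a,\dots,a)$. Take it small enough that, whenever an orbit exhibits it, the array $A=(P^{t_1},\dots,P^{t_{N\ell}})$ satisfies
$$W_2(\operatorname{emp}(A),\mu)<\epsilon\sqrt N,\qquad U(A)>5\epsilon.$$
This is possible because $F$ is Lipschitz in the input, and because $(F_{a_{t_j}}(P^{t_j}))_j$ and $(P^{t_j+1})_j$ have the same empirical law.

Suppose an orbit exhibits this pattern at given times, and let $\hat A$ be the array of the corresponding estimates. By (5) and Markov's inequality, the event
$$\mathcal E=\big\{W_2(\operatorname{emp}(\hat A),\mu)\le2\epsilon\sqrt N,\ \ U(\hat A)\ge4\epsilon\big\}$$
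has probability at least $3/4$.

On the other hand, suppose that $X$ has i.i.d. rows with any law $\lambda$. Then $\hat A$ also has i.i.d. rows. With probability at least $1/2$ we have $W_2(\operatorname{emp}(A^*),\mu)\le\epsilon\sqrt N$. Any such value of $A^*$ can be matched, at distance at most $3\epsilon\sqrt N$, with any value of $\hat A$ that meets the first condition in $\mathcal E$. Apply one uniform permutation $\tau$ to both matched arrays. Then $U(\tau\hat A)\ge4\epsilon$ forces $U(\tau A^*)\ge\epsilon$. Averaging over both arrays and using (4) gives
$$\lambda^{\otimes n}(\mathcal E)\le2e^{-c_2Nn}\le e^{-(b+1)n}.$$

By Lemma A.2, w.o.p. the network gives $\mathcal E$ probability at most $1/4+o(1)$ for every $P^0$. So no orbit exhibits the pattern at these times. A union bound over the at most $T^{N\ell}$ choices of times shows that the pattern is forbidden. ∎

*Proof of Proposition 4.6.* By second countability, there is a countable list of forbidden patterns that covers all forbidden patterns of each size. It suffices to prove that, for some $m$, any finite sequence of profiles and inputs that avoids the first $m$ patterns has fewer than $3m$ profiles at pairwise distance at least $\delta$.

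Suppose this fails for every $m$. In the $m$-th counterexample, keep the middle $m$ of the $3m$ separated times and call them $t_1<\dots<t_m$. Each is at least $m$ steps from both ends of the sequence. Along a subsequence of $m$, the empirical laws of $(P^{t_j+s})_{j\ge1,\,s\in\mathbb Z}$ converge in all finite marginals, and the inputs $a_{t_j+s}$ converge.

Apply Ramsey's theorem and a diagonal argument to this limit. We obtain a subsequence of the indices $j$ such that, for every $N$, the joint law of the trajectories indexed by $j_1<\dots<j_N$, together with their inputs, converges as $j_1\to\infty$.

Call the new limit $(p_{j,s})$. Its inputs $a_s$ do not depend on $j$. Its law is invariant under passing to subsequences in $j$, so it is exchangeable in $j$. Patterns are open, so no segment $(p_{j,s},p_{j,s+1})_{j\le N}$, paired with $(a_s,\dots,a_s)$, belongs to a forbidden pattern. The separation also passes to the limit:
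$$\mathbb E\,W_2(p_{1,0},p_{2,0})^2\ge\delta^2.$$

Let $\theta_s$ be the directing measure of $(p_{j,s})_j$. By Lemma A.3, if $\theta_s\in\mathcal S_r$ almost surely, then $\theta_{s+1}\in\mathcal S_{\kappa r}$ almost surely. Starting from $\theta_{-L}\in\mathcal S_1$ gives $\theta_0\in\mathcal S_{\kappa^L}$ for every $L$. Hence $\theta_0$ is a point mass, so $p_{1,0}=p_{2,0}$ almost surely. This contradicts the separation. ∎

### A.5 Closing the orbit

*Proof of Theorem 4.1.* Put $D=\psi-\bar\psi$. This function is 2-Lipschitz and has mean zero on any array with i.i.d. rows. Under $\lambda_\nu^{\otimes n}$, any $k$ non-initial states of a run have i.i.d. rows, each equal to a point of $\mathbb B^k$ plus independent Gaussian noise. So Lemma A.1 gives $b>0$, independent of the horizon, the predictor and $\nu$, such that
$$\lambda_\nu^{\otimes n}(|D|>\epsilon/5)\le e^{-2bn}.\tag{6}$$

We choose $\delta$ and $N$ below, depending only on $b$ and the model constants. Put $T=N_\delta(N+1)$, and first fix an input sequence. Let $D$ be evaluated at times $T+1,\dots,T+k$.

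By Proposition 4.6, w.o.p. every profile orbit $P^0,\dots,P^T$ is covered by fewer than $N_\delta$ balls of radius $\delta$. So there are times $u_0<\dots<u_N\le T$ with
$$d(P^{u_j},P^{u_0})\le2\delta\qquad\text{for all }j.$$
Let $X'$ be the network started at time $u_0$ from $P^{u_0}$ and run until time $T+k$. Its profile orbit is the continuation of the original one. Take $R=1$ and the predictor
$$\rho(x^{u_0}\mid x^+)=\big(\hat p(x^{u_1},\dots,x^{u_N})*\gamma\big)(x^{u_0}).$$
There are boundedly many choices of $u_0,\dots,u_N$, so Proposition 4.4 and Lemma A.2 hold w.o.p. for all of them at once.

By Proposition 4.4 and (F1), the row laws of $X'$ are within $\delta$ in rms of those of $\tilde X$. The entries $\tilde X_i^{u_j}$ are independent, and their laws are within $2\delta$ in rms of $P_i^{u_0}*\gamma$. By coupling and (F2),
$$\Big(\frac1n\sum_i\mathbb E\,W_2\Big(\frac1N\sum_{j=1}^N\delta_{X_i'^{\,u_j}},\ P_i^{u_0}*\gamma\Big)^2\Big)^{1/2}\le3\delta+w_N.$$
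By (F3) and (F4), the cost is therefore bounded by a nonnegative random variable whose mean is at most
$$\eta\big(1+M+M\sigma^2\big)+C_\eta\big(\eta'+C'_{\eta'}(3\delta+w_N)^2\big).$$
Choose $\eta$, then $\eta'$, and then $\delta$ and $N$, so that this is at most $b/4$. Markov's inequality gives $\mathbb P(\operatorname{cost}>b)\le1/4$.

Lemma A.2 and (6) now give $\mathbb P(|D(X')|>\epsilon/5)\le1/2$. Since $D(X')$ concentrates about its mean, $|\mathbb ED(X')|\le2\epsilon/5$ for large $n$.

The original and restarted networks have the same profiles at times $T+1,\dots,T+k$. Applying Proposition 4.4 to each gives $|\mathbb ED(X)|\le3\epsilon/5$ for every $P^0$.

This expectation is Lipschitz in the $T+k$ inputs, uniformly in $n$, $\Pi$ and $P^0$. A union bound over a finite net of $\mathcal A^{T+k}$ therefore gives $|\mathbb ED(X)|\le4\epsilon/5$ for all inputs simultaneously. By Lemma A.1,
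$$\mathbb P(|D(X)|>\epsilon)\le e^{-cn}.$$

For any $t\ge T+1$ and any initial state, condition on $X^{t-T-1}$. Then $Y^{t-T}$ is fixed, so the network is started at time $t-T$ from a profile of point masses. The bound just proved applies, and gives the theorem with burn-in $T+1$.

For the zero start it remains to treat $t\le T$. Take $R=1$ and $\rho=\gamma$, which has cost zero. Lemma A.2, (6), the input net and concentration give the bound in the same way. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $k=1$ to the tests
$$\psi(X)=(\Lambda n)^{-1}\sum_ih(\Phi(X,a)_i),$$
where $h$ ranges over a finite set from (F1) and $a$ over a finite net of $\mathcal A$. For $a$ near $a_t$, the value $\Lambda\psi(X^t)$ is close to $\int h\,d\nu_{t+1}$.

By matching rows, $\bar\psi$ is a 1-Lipschitz function of the empirical law. Given $Y^t$, the law $\operatorname{emp}(X^t)$ is close to $\nu_t*\gamma$ except with exponentially small probability, by (F2) and Lemma A.1. For $X^*\sim(\nu_t*\gamma)^{\otimes n}$, the law $\operatorname{emp}(X^*)$ is close to $\nu_t*\gamma$ in mean. Hence $\bar\psi(X^t)$ is close to
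$$\mathbb E\bar\psi(X^*)=\mathbb E\psi(X^*)=\Lambda^{-1}\int h\,d\mathcal T(\nu_t,a).$$
The claim follows from the choice of the functions $h$. At time zero, the zero start already has i.i.d. rows, so Lemma A.1 suffices. ∎

### A.6 Convergence to the recurrent kernel

*Proof of Corollary 5.1.* Let $X^*$ have i.i.d. rows with law $\nu*\gamma$, mean $\bar x$ and covariance $C$. Row $i$ of $WX^*+Va$ is
$$(W\mathbf 1)_i\,\bar x+V_ia+\sum_jW_{ij}(X_j^*-\bar x).$$
The third moments of $\nu*\gamma$ are bounded uniformly in $\nu$. By condition 2 and Lindeberg's theorem, the last sum is close in law to $\mathcal N(0,C)$ for all but $o(n)$ rows. By condition 3, the average row law converges, uniformly in $(\nu,a)$, to
$$\mathcal N\Big(0,\ \int yy^\top d\nu+\sigma^2I+a^\top a\Big).$$

Put $\hat K_t=n^{-1}(Y^t)^\top Y^t$. By condition 1 and Corollary 4.2, for every $\delta>0$, the sequence $\hat K_t$ satisfies any given step of (2) up to error $\delta$, except with exponentially small probability.

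We next show that (2) has at most one solution on $t\le0$ for a given left-infinite input sequence. Let $\Sigma_t=K_t+\sigma^2I+a_t^\top a_t$. Its diagonal entries lie in a fixed interval $[\sigma^2,q_*]$. Let $\Psi(q)=\mathbb E\phi(\xi)^2$ for $\xi\sim\mathcal N(0,q)$.

A diagonal entry obeys
$$q_{t+1}=\Psi(q_t)+\sigma^2+|v_{t+1}|^2,$$
where $v_t$ is the corresponding column of $a_t$. Oddness, monotonicity and concavity give
$$0\le q\Psi'(q)=\mathbb E[\xi\phi(\xi)\phi'(\xi)]\le\Psi(q)\le1.$$
So this recursion contracts $\log q$ by the factor $1/(1+\sigma^2)$, and the diagonal is unique.

Given two diagonal sequences $q_t$ and $q_t'$, the corresponding correlation obeys
$$\zeta_{t+1}=\frac{\sum_{l\ge0}\alpha_l\alpha_l'\,\zeta_t^{\,l}+\langle v_{t+1},v'_{t+1}\rangle}{\sqrt{q_{t+1}q'_{t+1}}}.$$
Here $\alpha_l$ and $\alpha_l'$ are the normalized Hermite coefficients of $\phi(\sqrt{q_t}\,\cdot)$ and $\phi(\sqrt{q_t'}\,\cdot)$. By Cauchy–Schwarz, the right side maps the closed complex unit disc into the closed disc of radius $\vartheta=1-\sigma^2/q_*<1$. By the Schwarz–Pick lemma, it contracts the hyperbolic metric by the factor $\vartheta$. The correlations lie in $[-\vartheta,\vartheta]$, which has finite hyperbolic diameter, so they are unique too.

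Consequently, for every $\epsilon$ there are $L$ and $\delta$ with the following property. Any sequence of kernel matrices that satisfies (2) up to error $\delta$ for $L$ steps ends within $\epsilon$ of any exact solution with the same inputs. Otherwise, compactness would produce two distinct left-infinite solutions.

A union bound over the last $L$ steps now proves the claim after a bounded burn-in, from any initial state. For the zero start, the finitely many earlier times follow from $\hat K_0=K_0$ and the uniform continuity of (2). ∎
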